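# HIERARCHICAL MODELS IN DECISION GEOMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dawid and Lauritzen attached to each decision problem a geometry, with generalised exponential families and a Pythagorean equality. They claimed rigour only for finitely many outcomes, whereas their principal example, the Hyvärinen score, lives on a Riemannian manifold. We prove a continuous version of Birch's theorem for that example. In every hierarchical model, whatever the dimension and however the margins overlap, the distribution of minimum divergence with given margins belongs to the generalised exponential family. Under a boundedness condition it is the only member with those margins, and the Pythagorean equality holds. On a compact space, with smooth data and margins of dimension at most three, it is smooth, and a minimum score estimator converges to it with all derivatives.

These facts depend on the marginal form of the constraints. In dimension two or more the equality fails for general statistics, and the Riemannian distance of the geometry vanishes identically. A local score of higher order removes both defects.

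## 1. Introduction

Let $\mathcal X$ be a complete connected Riemannian manifold, and $\mu$ a probability measure with a smooth positive density relative to volume. Densities and integrals are taken with respect to $\mu$, and $\Delta$ is defined by $\int f\Delta g=-\int\nabla f\cdot\nabla g$. We write $W^k$ for the $L^2$ Sobolev space of order $k$.

For a distribution $P$ with density $p$, put $\kappa_P:=p^{1/2}$ and $u_P:=\log\kappa_P$. Let $\mathcal P$ be the class of distributions for which both functions lie in $W^1_{\rm loc}$. Call $P$ *smooth* if $u_P\in C^\infty$; its density is then strictly positive. The decision problem of Dawid and Lauritzen [8, § 3], which extends that of Hyvärinen [14], has:

**Scoring rule:** $S_Q:=\Delta\kappa_Q/\kappa_Q=\Delta u_Q+|\nabla u_Q|^2$

**Entropy:** $H(P):=-\int p\,|\nabla u_P|^2$

**Divergence:** $d(P,Q):=\int p\,|\nabla u_P-\nabla u_Q|^2$

When $Q$ is not smooth, the second expression defines $S_Q$ as a generalised function. Neither $d$ nor the difference of two scores depends on the choice of $\mu$.

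A linear space $\mathcal T$ of statistics, containing the constants, determines two families [8, § 4.1]. The mixture family $\Gamma$ consists of the distributions that give these statistics the same expectations as $P$. The *generalised exponential family* $\mathcal E$ consists of the $R$ with $S_R-S_Q\in\mathcal T$. If they meet at $P^*$, a formal calculation gives

$$d(P',R)=d(P',P^*)+d(P^*,R)\qquad(P'\in\Gamma,\ R\in\mathcal E).\tag{1}$$

Minimum divergence, minimum score and moment matching then select the same distribution. The existence of the meeting point is a hypothesis in [8], and the extension of the theory to infinite outcome spaces is left open there.

We study the infinite-dimensional case that underlies graphical modelling [16]. Let $\mathcal X=\prod_{i\in V}\mathcal X_i$ be a finite Riemannian product, with factors of positive dimension, and let $\mu$ be a product measure. A *hierarchical model* is a collection of subsets $C\subseteq V$, its *generators*, which cover $V$ and none of which contains another. A function or generalised function is *additive* if it has the form $\sum_Cv_C(x_C)$. Define

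$$\begin{aligned}\Gamma&:=\{P'\in\mathcal P: P'\text{ has the same }C\text{-margin as }P\text{ for every }C,\ \ d(P',Q)<\infty\},\\ \mathcal E&:=\{R\in\mathcal P: S_R-S_Q\text{ is additive},\ \ d(P,R)<\infty\}.\end{aligned}$$

**Theorem 1.1.** *Consider any hierarchical model. Let $Q$ be smooth, and let $P\in\mathcal P$ have a density locally bounded away from zero, with $d(P,Q)<\infty$.*

(i) *The function $d(\cdot,Q)$ has a unique minimiser $P^*$ on $\Gamma$, and $P^*\in\mathcal E$.*

(ii) *If $\log p$ and $\nabla u_Q$ are bounded, then $\Gamma\cap\mathcal E=\{P^*\}$, and (1) holds with all terms finite. In particular $P^*$ is the unique minimiser of $d(P,\cdot)$ on $\mathcal E$.*

(iii) *If $\mathcal X$ is compact, $P$ is smooth, and $\dim\mathcal X_C\le3$ for every generator, then $P^*$ is smooth, and $S_{P^*}=S_Q+\sum_Cv_C(x_C)$ with smooth $v_C$.*

No decomposability is assumed, and $\dim\mathcal X$ is unrestricted. Part (iii) covers, for example, any number of angles with all their two-way or three-way margins prescribed.

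For the logarithmic score and finite tables, the corresponding result is Birch's theorem [4]. Its continuous forms are studied in [7, 24], and one-way margins in [6, 25]. For overlapping margins, the theory of functional analysis of variance takes the boundedness or smoothness of the best approximation as an assumption [26, 11]. In (iii) it is a conclusion.

Minimum Fisher information under constraints goes back to Huber [12, 13], who worked on the line. Since $(-\Delta+S_{P^*})\kappa_{P^*}=0$, the theorem also says that the given margins are those of the ground state of a Schrödinger operator with added interactions $v_C$. For one-way margins this is a form of the $v$-representability problem [17]. Its fermionic version, which we do not treat, is solved on the circle in [27] and studied locally on closed manifolds in [19]. We know of no earlier existence theorem of this kind for overlapping margins.

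Theorem 1.1 is proved in §§ 2–4. In § 5 we examine the rest of the geometry.

## 2. Minimum divergence projection

Let $\mathcal B$ be the space of bounded functions $h$ with $\nabla h\in L^2$. We say that $h_j\to h$ in $\mathcal B$ if the $h_j$ are uniformly bounded, $h_j\to h$ in measure, and $\nabla h_j\to\nabla h$ in $L^2$. By completeness of $\mathcal X$ and mollification, every $h\in\mathcal B$ is such a limit of functions in $C_c^\infty$.

The score of $R\in\mathcal P$ acts by

$$\langle h,S_R\rangle:=\int\left(h\,|\nabla u_R|^2-\nabla h\cdot\nabla u_R\right).\tag{2}$$

This is continuous along convergent sequences in $\mathcal B$ supported in a fixed compact set. If $\nabla u_R\in L^2$, it is continuous on all of $\mathcal B$.

The first lemma adapts the argument of Csiszár [7]; see also [10].

**Lemma 2.1.** *Let $P,Q$ be as in Theorem 1.1. Let $G$ be a tight convex set of distributions, closed in total variation and containing $P$. Then $d(\cdot,Q)$ has a unique minimiser $P^*$ on $G\cap\mathcal P$, and*

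$$d(P,P^*)+d(P^*,Q)\le d(P,Q).\tag{3}$$

*Proof.* We first allow zeros, and minimise $d(R,Q)=\int|\nabla\kappa_R-\kappa_R\nabla u_Q|^2$ over all $R\in G$ with $\kappa_R\in W^1_{\rm loc}$. Along a minimising sequence $\kappa_R$ is bounded in $W^1_{\rm loc}$. Rellich's theorem and tightness give a subsequence converging in $L^2$. By lower semicontinuity its limit defines a minimiser $R$.

Put $R_s:=(1-s)R+sP$ for $0<s<1$. At each point, $\nabla u_{R_s}$ is the mean of $\nabla u_R$ and $\nabla u_P$ with weights $(1-s)r/r_s$ and $sp/r_s$. Decomposing a mean square about this mean gives

$$(1-s)\,d(R,Q)+s\,d(P,Q)=d(R_s,Q)+(1-s)\,d(R,R_s)+s\,d(P,R_s).\tag{4}$$

Minimality therefore implies $d(P,R_s)\le d(P,Q)-d(R,Q)$. As $p$ is locally bounded below, $\nabla u_{R_s}$ is bounded in $L^2_{\rm loc}$.

When $s\to0$, $u_{R_s}$ tends pointwise to $\frac12\log r$, which is finite on a set of positive measure. Poincaré's inequality on large connected domains then bounds $u_{R_s}$ in $W^1_{\rm loc}$. Hence $R\in\mathcal P$, and Fatou's lemma gives (3).

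Finally, (4) applied to two minimisers shows that each has zero divergence from their average. Since $\mathcal X$ is connected, they coincide. □

**Lemma 2.2.** *Let $h\in\mathcal B$ have compact support and vanish where $p^*<\delta$, for some $\delta>0$. If $p^*+sh$ is the density of a member of $G$ for all small $|s|$, then $\langle h,S_{P^*}-S_Q\rangle=0$.*

*Proof.* Put $r=p^*+sh$ in

$$d(R,Q)=\int\left(\frac{|\nabla r|^2}{4r}-\nabla r\cdot\nabla u_Q+r\,|\nabla u_Q|^2\right).$$

For small $s$, the $s$-derivative of the integrand vanishes almost everywhere on $\{h=0\}$. Elsewhere it is bounded by a multiple of $1+|\nabla u_{P^*}|^2+|\nabla h|^2$. We may thus differentiate under the integral. The derivative at $s=0$ is $\langle h,S_Q-S_{P^*}\rangle$, and must vanish. □

In general these variations are too few, and (3) can be strict (§ 5.1). The difficulty is that $p^*$ may approach zero.

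## 3. Hierarchical models

For $A\subseteq V$ put $\sigma_A(x,y):=(x_A,y_{V\setminus A})$, and

$$E_Af(x):=\int f(\sigma_A(x,y))\,d\mu(y).$$

Thus $E_Ap$ is the $A$-margin of $p$. Each $E_A$ is continuous on $\mathcal B$, and $E_AE_B=E_{A\cap B}$. Let $\mathcal K$ be the class of all subsets of generators. Expanding the product below defines integers $c_A$ such that

$$\Pi:=I-\prod_C(I-E_C)=\sum_{A\in\mathcal K}c_AE_A.$$

The product annihilates additive functions. The same algebra applies when $\mu$ is replaced by the point mass at $y$. So every additive function $t$ satisfies the familiar interaction expansion [16]

$$t(x)=\sum_{A\in\mathcal K}c_A\,t(\sigma_A(x,y))\qquad(x,y\in\mathcal X).\tag{5}$$

3.1. **Existence.** We construct variations that preserve the margins and avoid the set where $p^*$ is small. They are continuous analogues of the moves used on contingency tables [9].

*Proof of Theorem 1.1(i).* The set $G$ of distributions with the margins of $P$ is convex, closed and tight. Lemma 2.1 supplies $P^*$, with $d(P,P^*)<\infty$. It remains to show that $w:=S_{P^*}-S_Q$ is additive.

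For a compactly supported $\Phi\in\mathcal B(\mathcal X\times\mathcal X)$, define

$$\Phi_A(x):=\int\Phi\big(\sigma_A(x,y),\sigma_A(y,x)\big)\,d\mu(y),\qquad \Phi^\sharp:=\Phi_V-\sum_{A\in\mathcal K}c_A\Phi_A.$$

The exchange $(x,y)\mapsto(\sigma_A(x,y),\sigma_A(y,x))$ is a measure-preserving isometry, and is its own inverse. Hence $\Phi\mapsto\Phi^\sharp$ is continuous into $\mathcal B$, and

$$\int t\,\Phi_A=\iint (t\circ\sigma_A)\,\Phi.$$

By (5), $\Phi^\sharp$ is orthogonal to every bounded function of $x_C$, for every $C$. That is, all its margins vanish.

Take $\phi\in C_c^\infty(\mathcal X)$, and $\psi=\prod_i\psi_i$ with $\psi_i\in C_c^\infty(\mathcal X_i)$ and $\int\psi_i=1$. Put

$$\theta_j:=\min\{1,(u_{P^*}+j)_+\},\qquad \Phi^j(x,y):=\phi(x)\,\psi(y)\prod_{A\subseteq V}\theta_j(\sigma_A(x,y)).$$

Each $(\Phi^j)_A(x)$ contains the factor $\theta_j(x)$. So $(\Phi^j)^\sharp$ vanishes where $p^*<e^{-2j}$, and Lemma 2.2 gives $\langle(\Phi^j)^\sharp,w\rangle=0$.

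Because $u_{P^*}\in W^1_{\rm loc}$, we have $\theta_j\to1$ almost everywhere and $\nabla\theta_j\to0$ in $L^2_{\rm loc}$. Thus $\Phi^j\to\phi\otimes\psi$ in $\mathcal B$, with supports in a fixed compact set. Therefore $w$ annihilates

$$(\phi\otimes\psi)^\sharp=\phi-\sum_{A\in\mathcal K}c_A\,(E_A\phi)\prod_{i\notin A}\psi_i.\tag{6}$$

Define a generalised function $v_A$ on $\mathcal X_A$ by $\langle f,v_A\rangle:=c_A\langle f\prod_{i\notin A}\psi_i,\,w\rangle$. We have shown that $\langle\phi,w\rangle=\sum_A\langle E_A\phi,v_A\rangle$ for all $\phi$. This says that $w=\sum_Av_A(x_A)$. □

3.2. **The Pythagorean equality.** Members of $\Gamma$ may have unbounded densities, and members of $\mathcal E$ may have scores that are not functions. The formal calculation behind (1) therefore needs justification. We use the fact that the margins remain bounded.

*Proof of Theorem 1.1(ii).* Let $P'\in\Gamma$, $R\in\mathcal E$ and $w:=S_R-S_Q$. The hypotheses give $p\in\mathcal B$, $H(P')>-\infty$ and $\nabla u_R\in L^2$. In particular $w$ is continuous on $\mathcal B$.

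The test function (6) has zero margins, so the additive $w$ annihilates it. Let each $\psi_i\to1$ in $\mathcal B$, and then let $\phi\to h$. We obtain

$$\langle h,w\rangle=\langle\Pi h,w\rangle\qquad(h\in\mathcal B).\tag{7}$$

Take $h_j:=\min(p',j)\in\mathcal B$. For $A\in\mathcal K$, the functions $E_Ah_j$ increase to $E_Ap'=E_Ap$, which is bounded. By the Cauchy–Schwarz inequality,

$$|\nabla E_A(p'-h_j)|^2\le4\,(E_Ap)\;E_A\!\left(p'\,|\nabla u_{P'}|^2\,1_{\{p'>j\}}\right),$$

and the integral of the right side tends to zero. So $\Pi h_j\to\Pi p$ in $\mathcal B$. Using (7) twice,

$$\langle h_j,w\rangle\longrightarrow\langle p,w\rangle=d(P,R)-d(P,Q).\tag{8}$$

On the other hand, dominated convergence in (2) gives $\langle h_j,S_Q\rangle\to d(P',Q)+H(P')$. By (8), $\langle h_j,S_R\rangle$ is then bounded. Since

$$\langle h_j,S_R\rangle\ge\tfrac12\int h_j\,|\nabla u_R|^2+2H(P'),$$

it follows that $\int p'\,|\nabla u_R|^2<\infty$. Dominated convergence now gives $\langle h_j,S_R\rangle\to d(P',R)+H(P')$. Comparing with (8),

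$$d(P',R)=d(P',Q)+d(P,R)-d(P,Q).$$

Thus, on $\Gamma\times\mathcal E$, the divergence is a function of $P'$ plus a function of $R$. As $P^*$ lies in both families and $d(P^*,P^*)=0$, this proves (1). If $R\in\Gamma\cap\mathcal E$, taking $P'=R$ in (1) gives $R=P^*$. □

## 4. Smoothness and estimation

From now on $\mathcal X$ is compact and $\mu$ is normalised volume. We use the standard Sobolev and elliptic inequalities [2], including the Gagliardo–Nirenberg inequality

$$\|\nabla^af\|_{2m/a}\le M\,\|f\|_\infty^{1-a/m}\,\|f\|_{W^m}^{a/m}\qquad(1\le a\le m).\tag{9}$$

The letter $M$ denotes constants independent of $n$.

For smooth $v$, the lowest eigenvalue $\lambda(v)$ of $-\Delta+v$ is simple. Its normalised positive eigenfunction is $\kappa_R$ for a smooth $R$, and $S_R=v-\lambda(v)$. The function $\lambda$ is concave, and its derivative at $v$ in direction $t$ is $\int t\,r$.

We shall also use the identity

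$$d(P',Q)-d(P',R)-d(R,Q)=\langle p'-r,\,S_Q-S_R\rangle.\tag{10}$$

It follows from (2) for smooth $Q$ and $P',R\in\mathcal P$, provided that either $R$ is smooth or both $p'$ and $r$ are bounded.

4.1. **Finite-dimensional fits.** Let $\mathcal T_1\subseteq\mathcal T_2\subseteq\cdots$ be spaces containing the constants, each spanned by finitely many eigenfunctions of $\Delta$. Let $Q$, $P$ and $\widetilde P_n$ be smooth, with $\tilde p_n\to p$ in $C^\infty$. No product structure is needed yet.

**Lemma 4.1.** *There are smooth distributions $P_n$ such that*

$$t_n:=S_{P_n}-S_Q\in\mathcal T_n,\qquad p_n-\tilde p_n\perp\mathcal T_n.\tag{11}$$

*The functions $u_n:=u_{P_n}$ are bounded in $W^1$, and $\kappa_n:=\kappa_{P_n}$ are bounded in $W^2$.*

*Proof.* Maximise $\lambda(S_Q+t)$ over those $t\in\mathcal T_n$ with $\int t\,\tilde p_n=0$. Any such $t\ne0$ is negative somewhere, so $\lambda(S_Q+st)\to-\infty$ as $s\to\infty$. By concavity the maximum is attained. The ground state there satisfies (11).

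By (10), $d(\widetilde P_n,P_n)+d(P_n,Q)=d(\widetilde P_n,Q)$. So $\nabla u_n$ and $\nabla\kappa_n$ are bounded in $L^2$. Every subsequence of $(\kappa_n)$ has a further subsequence converging almost everywhere to a function of unit norm. As in Lemma 2.1, Poincaré's inequality then bounds $u_n$ in $W^1$.

Since $\Delta t_n\in\mathcal T_n$, we have $\int t_n\,\Delta(p_n-\tilde p_n)=0$. Therefore

$$\int S_{P_n}\Delta p_n=\langle\Delta\tilde p_n,S_{P_n}\rangle+\int(p_n-\tilde p_n)\,\Delta S_Q\le M.$$

Bochner's formula, used as in [3], shows that the left side equals

$$2\int p_n\left\{|\nabla^2u_n|^2+\operatorname{Ric}(\nabla u_n,\nabla u_n)\right\}.$$

Hence $\int p_n|\nabla^2u_n|^2\le M$. An integration by parts, as in [18], gives

$$\int p_n|\nabla u_n|^4=-\tfrac12\int p_n\left\{|\nabla u_n|^2\Delta u_n+2\,\nabla^2u_n(\nabla u_n,\nabla u_n)\right\}.$$

By Cauchy–Schwarz, $\int p_n|\nabla u_n|^4\le M$ as well. So $\Delta\kappa_n=\kappa_n(\Delta u_n+|\nabla u_n|^2)$ is bounded in $L^2$. □

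Write $D^{2j}:=\Delta^j$ and $D^{2j+1}:=\nabla\Delta^j$.

**Lemma 4.2.** *If a subsequence of $(p_n)$ converges uniformly to a strictly positive function, then it converges in $C^\infty$.*

*Proof.* Suppose that, for some $m\ge2$, $Y_n:=\|p_n\|_{W^m}\to\infty$ along a further subsequence. Since $S_{P_n}=\Delta p_n/(2p_n)-|\nabla p_n|^2/(4p_n^2)$, Leibniz's rule gives

$$D^{m-2}S_{P_n}=\frac{D^mp_n}{2p_n}+Z_n.$$

Here $|Z_n|$ is bounded by a constant times a finite sum of products $\prod_i|\nabla^{a_i}p_n|$, with $1\le a_i<m$ and $\sum_ia_i=m$.

Apply (9) to $p_n-f$, where $f$ is a fixed smooth function arbitrarily close to the uniform limit. This shows that $\|\nabla^ap_n\|_{2m/a}=o(Y_n^{a/m})$ for $1\le a<m$. By Hölder's inequality, $\|Z_n\|_2=o(Y_n)$.

Now $\Delta^{m-1}t_n\in\mathcal T_n$, so $\int D^{m-2}t_n\cdot D^m(p_n-\tilde p_n)=0$. It follows that $\|D^mp_n\|_2^2=o(Y_n^2)$. This contradicts the elliptic estimate $Y_n\le M(\|D^mp_n\|_2+1)$. The subsequence is therefore bounded in every $W^m$. □

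**Lemma 4.3.** *On a compact manifold of dimension at most two, if $f\in W^2$ and $\log f\in W^1$, then the continuous version of $f$ has no zero.*

*Proof.* Trudinger's inequality makes $f^{-4}=e^{-4\log f}$ integrable. Also $f$ is Hölder continuous of exponent $\frac12$. A zero at $x_0$ would give $f^{-4}\ge c\operatorname{dist}(\cdot,x_0)^{-2}$, which is not integrable. □

4.2. **Proof of Theorem 1.1(iii).** A bound in $W^2$ gives no continuity when $\dim\mathcal X$ is large. We apply it instead on randomly chosen slices of low dimension, and reassemble $t_n$ from these by (5).

Consider the products $\prod_{i\in C}e_i(x_i)$, where $C$ is a generator and each $e_i$ is an eigenfunction on $\mathcal X_i$. Let $\mathcal T_n$ be the span of those whose eigenvalue for $-\Delta$ is at most $\Lambda_n$, where $\Lambda_n\uparrow\infty$. We prove that

$$p_n\to p^*\quad\text{in }C^\infty.\tag{12}$$

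Starting from any subsequence, Lemma 4.1 lets us assume that $\kappa_n\to\kappa$ weakly in $W^2$ and strongly in $L^2$, with $\log\kappa\in W^1$. By (11), $\kappa^2$ has the margins of $P$. Also $\kappa_nt_n=\Delta\kappa_n-S_Q\kappa_n$ is bounded in $L^2$.

For $A\in\mathcal K$, write $f^{A,y}$ for the slice $x_A\mapsto f(\sigma_A(x,y))$, and regard $y$ as random with law $\mu$. By Fubini's theorem, almost surely $\kappa^{A,y}\in W^2(\mathcal X_A)$ and $\log\kappa^{A,y}\in W^1(\mathcal X_A)$. Since $\dim\mathcal X_A\le3$, these slices are continuous, and on $\mathcal X_A$ we have $\|f\|_\infty\le\varepsilon\|f\|_{W^2}+M_\varepsilon\|f\|_2$. Consequently

$$\|\kappa_n^{A,y}-\kappa^{A,y}\|_\infty\to0\ \text{ in mean square},\qquad \|(\kappa_nt_n)^{A,y}\|_2=O_p(1),\tag{13}$$

where $O_p(1)$ means bounded in probability. We claim that

$$\|t_n^{A,y}\|_2=O_p(1)\qquad(A\in\mathcal K).\tag{14}$$

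*Sets that are not generators.* Here $\dim\mathcal X_A\le2$. By Lemma 4.3, $\min\kappa^{A,y}>0$ almost surely; for $A=\emptyset$ this just says that $\kappa(y)>0$. So (14) follows from (13).

*Generators.* For a generator $C$ and an additive $t$, consider

$$\sum_{A\subseteq C}(-1)^{|C\setminus A|}\,t^{A,y}(x_A).$$

This alternating sum removes every term of $t$ that does not involve all the variables in $C$. No other generator contains $C$, so the sum does not depend on $y_{V\setminus C}$.

Let $y'$ be an independent copy of $y$, and $y'':=\sigma_C(y,y')$, which also has law $\mu$. The sums at $y$ and $y''$ agree, and $t^{C,y''}=t^{C,y'}$. Thus $t_n^{C,y}-t_n^{C,y'}$ is a signed sum of slices $t_n^{A,y}$ and $t_n^{A,y''}$ with $A\subsetneq C$. By the previous case,

$$\|t_n^{C,y}-t_n^{C,y'}\|_2=O_p(1).\tag{15}$$

The function $x_C\mapsto\int\kappa^{C,y'}(x_C)^2\,d\mu(y')$ is continuous, by dominated convergence. It therefore equals the positive margin $E_Cp$ everywhere. So we can cover $\mathcal X_C$ by finitely many closed balls $B$, for each of which $\min_B\kappa^{C,y'}>0$ with positive probability.

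Fix such a ball. By (13) there are $K,\eta>0$ such that, for large $n$, $\|t_n^{C,y'}\|_{L^2(B)}\le K$ with probability at least $\eta$. By independence,

$$\eta\,\Pr\left(\|t_n^{C,y}\|_{L^2(B)}>K+L\right)\le\Pr\left(\|t_n^{C,y}-t_n^{C,y'}\|_2>L\right).$$

With (15), and on summing over the balls, this proves (14).

*Uniform convergence.* By (14), for each $n$ we can choose a point $y_n$ with $\|t_n^{A,y_n}\|_2\le M$ for all $A\in\mathcal K$. By (5), $t_n=\sum_Ac_A\,t_n^{A,y_n}$.

On functions of $x_A$, the heat semigroup of $\mathcal X$ acts as that of $\mathcal X_A$. For $s\le1$ the latter maps $L^2$ to $L^\infty$ with norm at most $Ms^{-3/4}$. Hence

$$\big\|e^{s\Delta}|S_{P_n}|\big\|_\infty\le Ms^{-3/4}\qquad(0<s\le1).$$

This is a uniform Kato condition in the sense of [1]. From $\Delta\kappa_n=S_{P_n}\kappa_n$ we obtain

$$\|\kappa_n-e^{s\Delta}\kappa_n\|_\infty\le\int_0^s\big\|e^{\tau\Delta}(S_{P_n}\kappa_n)\big\|_\infty\,d\tau\le Ms^{1/4}\|\kappa_n\|_\infty.$$

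For fixed $s$, the functions $e^{s\Delta}\kappa_n$ are bounded in $C^1$. One small value of $s$ thus bounds $\|\kappa_n\|_\infty$, and letting $s\to0$ then gives equicontinuity. Moreover $\Delta u_n\le|S_{P_n}|$, and $u_n$ is bounded in $L^2$, so

$$u_n\ge e^{\Delta}u_n-\int_0^1e^{\tau\Delta}|S_{P_n}|\,d\tau\ge-M.$$

Thus $p_n$ converges uniformly to a strictly positive limit, and by Lemma 4.2 it converges in $C^\infty$. The relation $t_n=\Pi t_n$ passes to the limit. The limiting distribution therefore lies in $\Gamma\cap\mathcal E$, with smooth additive terms. By part (ii) it is $P^*$, whichever subsequence was chosen. This proves (12), and the choice $\widetilde P_n=P$ proves the theorem. □

Every smooth function is a score up to a constant. So in these models the margins, and the score modulo additive functions, are variation independent coordinates for the smooth distributions.

4.3. **Minimum empirical score.** We can now treat the estimator of [8, § 2], without assuming that the model is correct.

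**Corollary 4.4.** *In the setting of Theorem 1.1(iii), let $X_1,X_2,\ldots$ be independent with law $P$, and let $\Lambda_n\uparrow\infty$ with $\log\Lambda_n=o(\log n)$. Almost surely, for large $n$, the empirical score $\sum_{i\le n}S_R(X_i)$ has a unique minimiser among smooth $R$ with $S_R-S_Q\in\mathcal T_n$. Its density converges to $p^*$ in $C^\infty$.*

*Proof.* Let $(e_j)$ be an orthonormal basis of $\mathcal T_n$ consisting of eigenfunctions. Put

$$\delta_j:=n^{-1}\sum_{i\le n}e_j(X_i)-\int e_j\,p,\qquad\tilde p_n:=p+\sum_j\delta_je_j.$$

The number of the $e_j$, and each of their $C^m$ norms, grow at most polynomially in $\Lambda_n$. By Hoeffding's inequality and the Borel–Cantelli lemma, eventually $\max_j|\delta_j|\le n^{-1/4}$. So $\tilde p_n$ is eventually a positive density, and tends to $p$ in $C^\infty$.

On the stated family, the mean empirical score differs from $d(\widetilde P_n,R)$ by a constant. By (10) and (11) its unique minimiser is $P_n$. Now apply (12). □

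## 5. Decision geometry: General statistics

We now ask how much of [8, § 4] holds on a compact $\mathcal X$ without any product structure.

5.1. **Generalised exponential families.** Let $\mathcal T$ be a linear space of smooth functions containing the constants. Apply Lemma 2.1 to the set $G$ of distributions with the same $\mathcal T$-expectations as $P$. Call $\mathcal T$ *Pythagorean* if (3) is an equality for all smooth $P$ and $Q$.

**Theorem 5.1.** *Every $\mathcal T$ is Pythagorean if and only if $\dim\mathcal X=1$. Every $\mathcal T$ spanned by eigenfunctions of $\Delta$ is Pythagorean if and only if $\dim\mathcal X\le2$.*

*Proof.* In dimension one, $u_{P^*}\in W^1$ is bounded. Lemma 2.2 applies to $h=p-p^*$, and (10) gives equality.

In dimension two, exhaust a span of eigenfunctions by spaces $\mathcal T_n$, and take $\widetilde P_n=P$. By Lemmas 4.1 and 4.3, a subsequence of $(p_n)$ converges uniformly to a positive limit, hence in $C^\infty$. The identity $d(P',Q)=d(P',P_n)+d(P_n,Q)$ holds for $P'\in G\cap\mathcal P$, and passes to the limit. So the limit is $P^*$, and equality holds.

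For the converses we choose $R\in\mathcal P$ with a continuous density vanishing only at $x_0$, and a smooth $P$. Write $h:=p-r$ and $\rho:=\operatorname{dist}(\cdot,x_0)$.

- If $\dim\mathcal X\ge3$, take $r$ smooth and proportional to $\rho^2$ near $x_0$. Take for $h$ a small multiple of a nonconstant eigenfunction with $h(x_0)>0$, so that $p=r+h>0$. Let $\mathcal T$ be spanned by the eigenfunctions orthogonal to $h$.
- If $\dim\mathcal X=2$, take $r$ smooth away from $x_0$ and proportional to $1/\log(1/\rho)$ near it, and take $p=1$. Let $\mathcal T$ consist of all smooth functions orthogonal to $h$.

In both cases $\log r\in W^1$. Every member $R_s$ of $G$ has density $r+sh$, and $s\ge0$ because $r(x_0)=0<h(x_0)$. By (10), whenever $R_s\in\mathcal P$,

$$d(R_s,Q)-d(R,Q)=d(R_s,R)+s\,\langle h,S_Q-S_R\rangle.$$

As $S_Q$ can be any smooth function up to a constant, and $\int h=0$, we can choose $Q$ to make $\langle h,S_Q-S_R\rangle>0$. Then $P^*=R$, and $s=1$ shows that (3) is strict. □

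A similar boundary effect is known for Burg's entropy [5].

5.2. **Riemannian distance.** The decision metric is $g_P(\dot p,\dot p)=2\int p\,|\nabla\dot u|^2$. Let $\ell(P,Q)$ be the infimum of the $g$-lengths of piecewise smooth paths of smooth distributions from $P$ to $Q$.

**Theorem 5.2.** *If $\dim\mathcal X\ge2$, then $\ell(P,Q)=0$ for all smooth $P,Q$.*

*Proof.* Let $a,b$ be smooth positive functions of unit $L^2$ norm. Follow the path whose root density is proportional to $c_s:=(1-s)a+sb$. Then

$$\|c_s\|_2^2\ge\tfrac12,\qquad c_s^2\ge4s(1-s)ab,\qquad\nabla\dot u=(a\nabla b-b\nabla a)/c_s^2.$$

The squared speed is thus at most $J(a,b)/\{s(1-s)\}$, where

$$J(a,b):=\frac{1}{\|a\|_2\|b\|_2}\int ab\,|\nabla\log(a/b)|^2.$$

So the length is at most $\pi J(a,b)^{1/2}$. Since $J$ is unchanged by rescaling, we need not normalise below.

A point has zero capacity in dimension two or more. Given small $\varepsilon>0$, there is therefore a smooth $\chi$ with $0\le\chi\le1$, vanishing on some ball, such that $\|1-\chi\|_{W^1}<\varepsilon$. Let $\beta\ne0$ be smooth and supported inside that ball. For $\delta>0$, join in turn

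$$a:=\kappa_P,\qquad a_\delta:=a\,(\chi^2+\delta),\qquad b_\delta:=\beta^2+\delta.$$

We use the bound $|\nabla\log(f^2+\delta)|^2\le4|\nabla f|^2/(f^2+\delta)$. It gives $J(a,a_\delta)\le M\varepsilon^2$, with $M$ depending only on $P$. Since $\chi$ and $\beta$ have disjoint supports, it also gives $J(a_\delta,b_\delta)=O(\delta)$.

The same construction joins $\kappa_Q$ to $b_\delta$. Let $\delta\to0$, and then $\varepsilon\to0$. □

Subdividing these paths shows that any functional $T$ satisfying $|T(P)-T(Q)|^2\le d(P,Q)$ for all smooth $P,Q$ is constant. Vanishing distance is known for some metrics on shapes and diffeomorphisms [20]. Our second leg exploits the insensitivity of score matching to the weights of separated modes; see [15].

5.3. **A Hilbert geometry.** Both defects disappear if the score may use enough derivatives. Fix an integer $k>\frac12\dim\mathcal X$. Let $\mathcal P^k$ be the set of strictly positive densities in $W^k$, an open subset of a hyperplane. Define

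$$F(p):=\int\left(p\,|\nabla u_P|^2+p\,|\nabla u_P|^{2k}+|D^kp|^2/p\right).$$

By (9) and Sobolev embedding, $F$ is smooth on the positive cone of $W^k$. Each term is convex and homogeneous of degree one.

Following [22], we now take entropy $-F$ and score $S_P:=-F'(p)\in W^{-k}$. The divergence is $d(P,R)=F(p)+\langle p,S_R\rangle$, and the metric is $g=F''$. On smooth densities this rule is local of order $2k$, and needs no normalising constant.

**Theorem 5.3.** *The metric $g$ induces the $W^k$ topology on each tangent space, and $P\mapsto S_P$ is a diffeomorphism of $\mathcal P^k$ onto $W^{-k}/\mathbf 1$. Let $\mathcal T$ be any closed subspace of $W^{-k}$ containing the constants, and let $P\in\mathcal P^k$, $v\in W^{-k}$. Then exactly one $P^*\in\mathcal P^k$ satisfies $p^*-p\perp\mathcal T$ and $S_{P^*}-v\in\mathcal T$. With $v=S_Q$, the equality (1) holds in $\mathcal P^k$.*

*Proof.* For $\int h=0$, the first and third terms of $F$ give

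$$g_P(h,h)\ge\tfrac12\int p\,|\nabla(h/p)|^2+2\int\big|D^kh-(h/p)D^kp\big|^2/p.$$

The first integral controls $\|h\|_2$, by Poincaré's inequality. The second controls $\|D^kh\|_2$ up to a multiple of $\|h\|_\infty\le\varepsilon\|h\|_{W^k}+M_\varepsilon\|h\|_2$. So $g_P$ is coercive.

Put $v_s:=(1-s)S_P+sv$. Consider the set of $s\in[0,1]$ for which $F+\langle\cdot,v_s\rangle$ has a minimiser $R$ on $(p+\mathcal T^\perp)\cap\mathcal P^k$. By convexity, $R$ is a minimiser exactly when $S_R-v_s\in\mathcal T$. This set contains $0$, and is open by the implicit function theorem. For $s$ in it,

$$d(P,R)+d(R,P)=s\,\langle p-r,\,v-S_P\rangle\le M(1+\|r\|_{W^k}).$$

Hence $\|D^kr\|_2^2/\|r\|_\infty\le F(r)\le M(1+\|r\|_{W^k})$. Since $\|r\|_\infty\le\varepsilon\|r\|_{W^k}+M_\varepsilon$, this bounds $r$ in $W^k$, and so bounds $d(P,R)$.

The three terms of $F$ contribute non-negatively to $d(P,R)$. The second contributes at least $\frac12\int p\,|\nabla u_R|^{2k}-M$. As $2k>\dim\mathcal X$, Morrey's inequality bounds the oscillation of $u_R$. So $r$ is bounded away from zero, uniformly in $s$. Weak compactness and lower semicontinuity now show that our set of $s$ is closed. It therefore contains $1$.

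Uniqueness follows from strict convexity, and (1) from the identity (10), which holds throughout $\mathcal P^k$. Taking $\mathcal T$ to be the constants shows that $P\mapsto S_P$ is a bijection onto $W^{-k}/\mathbf 1$. Its derivative is invertible by coercivity. □

Thus $\mathcal P^k$ is a dually flat Hilbert manifold whose metric induces its topology. For the Fisher metric on the manifolds of [23, 21], that last property fails. When $\dim\mathcal X=1$ and $k=1$, we have $F=-6H$. So on the circle the Hyvärinen score itself has this structure and $\ell$ is a metric, which makes Theorem 5.2 sharp.

Two questions about Theorem 1.1 remain. We have not determined whether $P^*$ must be smooth when a generator has dimension four or more, where slices in $W^2$ need not be continuous. Nor do we know how far the boundedness conditions in (ii) can be relaxed on a non-compact space.
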